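# Statistical computation with Lipschitz diffusion models is metastable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molinaro et al. explain why a diffusion model trained on a deterministic fluid solver produces ensembles: the best denoiser with a bounded Lipschitz constant is close to the denoiser of the solver's statistical limit, uniformly in the noise level. We ask what this denoiser generates when the sampler is run to zero noise. For every continuous solver with scalar output on a compact convex set of inputs, however sensitive, we prove that the sample converges almost surely to the *deterministic* solver output. We also determine the transition between the two behaviors. A sample of the statistical limit moves toward the solver output at a speed proportional to its backward error, for a time proportional to $\log(1/\sigma_{\min})$, where $\sigma_{\min}$ is the final noise level. In the first toy model of Molinaro et al., half of the variance is lost midway. For smooth solvers in any output dimension, we compute the small-noise form of the constrained denoiser and show that, with enough Langevin noise, the generated law has an atom at the solver output.

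## 1. Introduction

A numerical solver for a turbulent flow is a deterministic map, but tiny changes of its input cause large changes of its output. One therefore computes ensembles. Molinaro et al. [1] showed that a conditional diffusion model, GenCFD, generates such ensembles accurately, although it is trained on a single output for each input.

An unconstrained optimal denoiser would return the solver output and produce no ensemble. The theory in [1] therefore postulates that training only reaches denoisers with Lipschitz constant at most $L$. It proves that the best such denoiser is close to the exact denoiser of the *statistical limit*, the limiting law of input–output pairs under mesh refinement.

Since this estimate is uniform in the noise level, one expects the model to sample the statistical limit. The *noise floor* $\sigma_{\min}$, at which sampling stops, then looks like a harmless numerical parameter. We ask:

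> *What does the optimal Lipschitz denoiser generate when the noise floor is removed?*

For a scalar quantity of interest, it generates the solver output. The ensemble appears, survives over a very long range of noise levels, and then contracts to a point. Thus an insensitive denoiser computes an arbitrarily sensitive map, and the spread of the ensemble is due to stopping early. We describe this contraction in full for scalar outputs and independent modes, and locally for general smooth vector outputs.

## 2. Problem formulation and setup

Inputs $x$, written $\bar u$ in [1], have a law $\bar\mu$ with full support on a compact geodesic space $\Omega$. Examples are a flat torus or a compact convex set of initial data in any normed space. The solver is a continuous map $S:\Omega\to\mathbb R^d$ with $|S|\le M$. Its graph $\Gamma$ is the support of $\mu^S=(S\times\mathrm{Id})_\#\bar\mu$.

We write $|x-x'|$ for the distance in $\Omega$. For points $z=(w,x)$ of $Z=\mathbb R^d\times\Omega$, we set $|z-z'|^2=|w-w'|^2+|x-x'|^2$.

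Fix $L>1$ and put $\ell=\sqrt{L^2-1}$. As in [1], the constrained denoiser at noise level $\sigma$ is
$$
D_\sigma=\operatorname*{argmin}_{D:Z\to\mathbb R^d,\ \mathrm{Lip}(D)\le L}\ \mathbb E\,|D(S(x)+\sigma\xi,x)-S(x)|^2,\qquad x\sim\bar\mu,\quad \xi\sim\mathcal N(0,I). \tag{1}
$$
We denote its correction by $g_\sigma(w,x)=w-D_\sigma(w,x)$.

We use the time $t=\log(1/\sigma)$, so that $\sigma_t=e^{-t}$. For $\lambda\ge0$ and $\gamma=1+\lambda$, the standard family of samplers [2, 3] is
$$
du_t=-\gamma\,g_{\sigma_t}(u_t,x)\,dt+\sqrt{2\lambda}\,\sigma_t\,dW_t,\qquad u_{t_0}\sim\mathcal N(0,\sigma_{\max}^2I). \tag{2}
$$
It runs from $t_0=\log(1/\sigma_{\max})$ to $T=\log(1/\sigma_{\min})$. The case $\lambda=0$ is the probability flow ODE, and $\lambda=1$ is the reverse SDE of [1]. Larger values add Langevin noise.

Consider solvers $S^\Delta$ with mesh size $\Delta\to0$ whose laws $\mu^\Delta=\mu^{S^\Delta}$ converge to $\mu=p(du\,|\,x)\,\bar\mu(dx)$. If the exact denoiser $D^{\rm opt}_\sigma$ of $\mu$ is $L$-Lipschitz, the main estimate of [1] reads
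$$
\mathbb E_{(u,x)\sim\mu}\,\mathbb E_\xi\,\big|(D^\Delta_\sigma-D^{\rm opt}_\sigma)(u+\sigma\xi,x)\big|^2\le CL\,W_1(\mu^\Delta,\mu)\qquad\text{for all }\sigma>0. \tag{3}
$$

## 3. Theory

We explain the mechanism informally here. Precise statements and proofs are in the Supplementary Information (SI).

How can an insensitive denoiser know a sensitive map? If $S$ is $K$-Lipschitz with $K\gg L$, then
$$
G(w,x)=w-\kappa\,(w-S(x))
$$
is $L$-Lipschitz for some $\kappa\approx\ell/K$. So the constraint allows a small step toward $S(x)$. Such a step is too small to show in (3). However, the sampler runs for the time $\log(\sigma_{\max}/\sigma_{\min})$, and the steps add up.

The difficulty is to show that the actual minimizer takes these steps. While the sample contracts, it lies many standard deviations away from the noisy training data, where mean square estimates give no information. For scalar outputs we use a comparison principle instead. It shows that, at small noise,
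$$
|g_\sigma(w,x)|\approx\ell\,\operatorname{dist}\big(x,S^{-1}(w)\big),
$$
and that the step points toward $S(x)$. The distance on the right is the *backward error* of $w$: the size of the smallest input perturbation for which $w$ is the exact output.

Toy Model #1 of [1] adds an oscillation of period $\Delta$ to a mean function. For its reverse SDE we obtain
$$
u_T=\theta\,U+(1-\theta)\,S^\Delta(x)+o(1),\qquad \theta=\sigma_{\min}^{\ell\Delta/2},
$$
where $U$ is the sample that the denoiser of the statistical limit would produce. The model returns $U$ when $\log(1/\sigma_{\min})\ll1/\Delta$, and the solver output when $\log(1/\sigma_{\min})\gg1/\Delta$. In between, even the statistics pooled over inputs are wrong.

## 4. Concluding remarks

The closest earlier result is (3). The usual Girsanov argument [4] turns it into a sampling guarantee when $\sigma_{\min}^2\gg W_1(\mu^\Delta,\mu)$, which for the toy model means $\sigma_{\min}\gg\sqrt\Delta$. We extend this range to $\sigma_{\min}=e^{-o(1/\Delta)}$, show that it ends there, and identify the law beyond it. This is consistent with the propositions of [1], which concern denoisers. At the GenCFD value $\sigma_{\min}=10^{-3}$, the formula above gives $\theta\approx e^{-3.5\,\ell\Delta}$, so very sensitive maps remain in the statistical regime.

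Armegioiu [5] propagates the training errors of generative solvers to rollouts and statistical solutions, taking those errors as given. Zhou [6] constructs fields for which small estimation errors do not imply Wasserstein convergence, whereas our error is that of the exact minimizer. Pan et al. [7] prove that exact flows for strongly log-concave laws amplify sensitivity to the conditioning by at most a constant factor. Their Lipschitz bound is on the velocity, which forces the denoiser's sensitivity to vanish with $\sigma$. Under the hypothesis of [1], the amplification is unbounded.

Lippe et al. [8] observed that denoising down to very small noise improves deterministic PDE predictions. The accumulation of small corrections is familiar from boosting [9]. Our comparison argument combines comparison with cones [10] with the closure of Lipschitz classes under minima, which is also used for Lipschitz regression in [11].

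The results have two limits. They concern population minimizers and continuous-time samplers, so they make no claim about a particular trained network. Also, for coupled vector outputs we prove convergence to $S(x)$ only with positive probability and for large $\lambda$. Whether it holds almost surely in that setting is left open.

---

# Supplementary Information

## 5. Detailed Theory

### 5.1 Main results

We use three quantities. The first is the defect of the denoiser on the graph,
$$\varepsilon_\sigma=\max_\Gamma|g_\sigma|.$$
Lemma 5.9 shows that $\varepsilon_\sigma\to0$ as $\sigma\to0$. The rate is polynomial if, for some $c_0,q>0$, balls satisfy
$$
\mu^S(\mathbb B(z,r))\ge c_0r^q\qquad(z\in\Gamma,\ 0<r\le1). \tag{4}
$$

The second is the largest $k\in[0,1]$ with $(1-k)^2+k^2s^2\le L^2$, namely
$$
\kappa(s)=\min\Big\{1,\ \frac{1+\sqrt{1+\ell^2(1+s^2)}}{1+s^2}\Big\}.
$$
It is positive and nonincreasing, equals $1$ for $s\le L$, and behaves like $\ell/s$ as $s\to\infty$.

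The third, for $d=1$ and fixed $x$, is the signed backward error
$$
b(w)=\operatorname{sign}(w-S(x))\,\operatorname{dist}\big(x,S^{-1}(w)\big),
$$
with value $\pm\infty$ outside the interval $S(\Omega)$. For $w\ge S(x)$, the intermediate value theorem along shortest paths gives $b(w)=\operatorname{dist}(x,\{S\ge w\})$, and symmetrically for $w\le S(x)$. Hence $b$ is nondecreasing and vanishes only at $S(x)$.

**The Constrained Denoiser Measures the Backward Error.** The following bounds hold pointwise, however far $w$ is from the training data.

**Proposition 5.1.** *Let $d=1$, $\sigma>0$, $w\ge S(x)$ and $h\ge0$.*

*(a) If $b(w-\ell h)\ge h$, then $g_\sigma(w,x)\ge\ell h-\varepsilon_\sigma$.*

*(b) If $b(w+h/\ell)\le h$, then $g_\sigma(w,x)\le\ell h+\varepsilon_\sigma$.*

*(c) If $S$ is $K$-Lipschitz, then $g_\sigma(w,x)\ge\kappa(K)(w-S(x))-\varepsilon_\sigma$.*

*Replacing $(S,w)$ by $(-S,-w)$ gives the mirror statements for $w\le S(x)$.*

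**Without a Noise Floor, the Ensemble Collapses to the Solver.**

**Proposition 5.2.** *Let $d=1$, $x\in\Omega$ and $\lambda\ge0$.*

*(a) Almost surely, $u_t\to S(x)$ as $t\to\infty$.*

*(b) Suppose that $S$ is $K$-Lipschitz and that (4) holds. Enlarging $K$ if necessary, let $\gamma\kappa(K)\le1/(q+2)$. Then*
$$\mathbb E|u_T-S(x)|\le C\,\sigma_{\min}^{\gamma\kappa(K)},$$
*where $C$ depends only on $c_0,q,L,M,\lambda,\sigma_{\max}$.*

*(c) Suppose that $S$ is $K$-Lipschitz, and put $\kappa=\kappa(K)$. At a fixed noise level, the Langevin corrector $du=-g_\sigma(u,x)\,dt+\sqrt2\,\sigma\,dW$ satisfies*
$$\mathbb E|u_t-S(x)|^2\le e^{-\kappa t}\,\mathbb E|u_0-S(x)|^2+\varepsilon_\sigma^2/\kappa^2+2\sigma^2/\kappa .$$

**The Generated Law at Every Small Noise Floor.** We now let $\Delta\to0$ along a sequence, with $\Omega,\bar\mu,M,L$ fixed.

**Hypothesis 5.3.** *The laws $\mu^\Delta$ converge weakly to $\mu=p(du\,|\,x)\bar\mu(dx)$, where $p(\cdot\,|\,x)$ is weakly continuous in $x$. The exact denoiser $D^{\rm opt}_\sigma$ of $\mu$ is $L$-Lipschitz for all $\sigma$. The bound (4) holds uniformly in $\Delta$.*

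This is the setting of (3), supplemented by (4). Fix $x$, and drive all samplers with the same initial value and Brownian motion. Let $U$ be the limit, as $t\to\infty$, of the sampler that uses $D^{\rm opt}$. By Lemma 5.10, $U$ exists, and its law is within $M/(2\sigma_{\max})$ of $p(\cdot\,|\,x)$ in total variation.

For $d=1$, let $\varphi^\Delta_\tau$ be the flow on $S^\Delta(\Omega)$ of
$$\dot w=-b^\Delta(w)\quad\text{for almost every time}.$$
A solution is obtained by inverting the travel time $\int dw/b^\Delta$, and it stays at $S^\Delta(x)$ if it arrives there. Since $b^\Delta$ is monotone, solutions are unique and $\varphi_\tau^\Delta$ is $1$-Lipschitz. We extend $\varphi^\Delta_\tau$ to $\mathbb R$ by first projecting onto $S^\Delta(\Omega)$.

**Proposition 5.4.** *Let $d=1$ and assume Hypothesis 5.3. Let $T=T(\Delta)\to\infty$ at any rate. Then, for every $x$ and $\lambda\ge0$, almost surely*
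$$u_T^\Delta-\varphi^\Delta_{\gamma\ell T}(U)\longrightarrow0\qquad\text{as }\Delta\to0.$$

No periodicity or other structure of the oscillations is assumed.

**Outputs of Any Dimension.** Let
$$h_\Delta=\max_{z\in\operatorname{supp}\mu}\operatorname{dist}(z,\Gamma^\Delta).$$
Weak convergence and compactness give $h_\Delta\to0$.

**Proposition 5.5.** *Let $d\ge1$.*

*(a) Assume Hypothesis 5.3, and let $p(\cdot\,|\,x)$ give full mass to the interior of its support. If $T\to\infty$ and $h_\Delta T\to0$, then $u^\Delta_T\to U$ almost surely.*

*(b) Let $\Omega=\prod_{i=1}^d\Omega_i$ carry the Euclidean product metric, and let $\bar\mu$ be a product measure. Let $S(x)=\sum_iS_i(x_i)e_i$ for an orthonormal basis $(e_i)$. Then $D_\sigma$ acts on each mode as the scalar constrained denoiser of $S_i$. In particular, $u_t\to S(x)$ almost surely, and the scalar results apply mode by mode.*

For coupled outputs, the Jacobian of the solver determines the denoiser near the graph.

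**Proposition 5.6.** *Let $\Omega\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\bar\mu$ have a positive Lipschitz density. Let $S:\Omega\to\mathbb R^d$ have a Lipschitz Jacobian $A(x)$, and set $Q=\kappa\big((AA^\top)^{1/2}\big)$.*

*(a) There is a constant $C$ such that, for all $\sigma\le1$,*
$$\mathbb E\,\big|g_\sigma(S(x)+\sigma\xi,x)-\sigma Q(x)\xi\big|^2\le C\sigma^{5/2}.$$

*(b) For almost every $x$ with $(1+\lambda)\,\kappa(\|A(x)\|)>1$, we have $\mathbb P\big(u_t\to S(x)\big)>0$.*

Thus, near the graph, the learned score $-g_\sigma/\sigma^2$ is to leading order that of $\mathcal N(S(x),\sigma^2Q^{-1})$. The constraint inflates the covariance along sensitive directions, but the covariance still vanishes with $\sigma$.

### 5.2 Toy Model #1: An Explicit Transition

Following [1], let $\bar\mu$ be uniform on $[0,1]$, let $\Delta=1/N$, and set
$$S^\Delta(x)=m(x)+\Lambda(Nx).$$
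Here $\mathrm{Lip}(m)\le L$, and $\Lambda$ is the $1$-periodic hat function with range $[-1,1]$ and slopes $\pm4$. The limit $p(\cdot\,|\,x)$ is uniform on $[m(x)-1,m(x)+1]$.

**Proposition 5.7.** *Hypothesis 5.3 holds with $q=2$. Let $\sigma_{\min}\to0$ at any rate as $\Delta\to0$, and put $\theta=\sigma_{\min}^{\gamma\ell\Delta/4}$. For every $x$, almost surely*
$$u_T^\Delta-\big[\theta U+(1-\theta)S^\Delta(x)\big]\to0 .$$
*Suppose also that $\theta\to\theta_*$ and $x\sim\bar\mu$. As $\Delta\to0$ and then $\sigma_{\max}\to\infty$, the law of $u^\Delta_T-m(x)$ converges to that of $\theta_*V+(1-\theta_*)V'$, where $V,V'$ are independent and uniform on $[-1,1]$.*

The variance of this limit is $\theta_*^2+(1-\theta_*)^2$ times the true variance. It is correct at both ends and halved at $\theta_*=\frac12$.

Products of this model have $h_\Delta=O(\Delta)$. Hence, in every dimension, the condition $h_\Delta T\to0$ in Proposition 5.5(a) cannot be weakened to boundedness.

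With corrector steps, collapse does not need exponentially small noise. Here $\varepsilon_\sigma\le C\sqrt\sigma$, so by Proposition 5.2(c) it occurs at any level $\sigma\ll\Delta^2$ after a corrector time $\gg1/\Delta$.

### 5.3 Mathematical Derivation

#### 5.3.1 Preliminaries in Any Dimension

**Lemma 5.8.** *Let $\nu$ be a law on $\{|w|\le M\}\times\Omega$ with input marginal $\bar\mu$. With $\nu$ in place of $\mu^S$, problem (1) has a unique minimizer. It is bounded by $M$, and it depends continuously on $(\nu,\sigma)$ for weak convergence of laws and locally uniform convergence of denoisers.*

*Proof.* Projecting the values of $D$ onto the ball of radius $M$ increases neither the loss nor the Lipschitz constant. The Arzelà–Ascoli theorem then gives a bounded minimizer. It is unique because the loss is strictly convex in $L^2$ of the noisy data law, which has full support in $Z$.

On the compact set of $L$-Lipschitz maps bounded by $M$, the loss is jointly continuous in $(D,\nu,\sigma)$. Limits of minimizers are therefore minimizers, and uniqueness gives continuity. ∎

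In particular, (2) has a unique global solution.

**Lemma 5.9.** *We have $\varepsilon_\sigma\to0$ as $\sigma\to0$. Under (4), $\varepsilon_\sigma\le C\sigma^{2/(q+2)}$ with $C=C(c_0,q,L,M,d)$.*

*Proof.* The competitor $(w,x)\mapsto w$ has loss $d\sigma^2$. Since
$$|g_\sigma(S(x),x)|\le|D_\sigma(S(x)+\sigma\xi,x)-S(x)|+L\sigma|\xi|,$$
we get $\|g_\sigma\|_{L^2(\mu^S)}\le(L+1)\sqrt d\,\sigma$.

Let $z\in\Gamma$ attain $\varepsilon_\sigma$. The map $g_\sigma$ is $(L+1)$-Lipschitz, so $|g_\sigma|\ge\varepsilon_\sigma/2$ within distance $\varepsilon_\sigma/(2L+2)$ of $z$. Thus
$$\varepsilon_\sigma^2\ \mu^S\Big(\mathbb B\big(z,\tfrac{\varepsilon_\sigma}{2L+2}\big)\Big)\le4(L+1)^2d\sigma^2 .$$
By compactness, $\inf_{z\in\Gamma}\mu^S(\mathbb B(z,r))>0$ for each $r>0$, which proves the first claim. The second follows from (4) and $\varepsilon_\sigma\le2M$. ∎

**Removing the Noise.** Set
$$R_t=\sqrt{2\lambda}\int_t^\infty e^{-s}\,dW_s,\qquad v_t=u_t+R_t .$$
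Then $\mathbb E|R_t|\le\sqrt{\lambda d}\,e^{-t}$. Almost surely, $R_t\to0$ and $\int_{t_0}^\infty|R_t|\,dt<\infty$. The path $v$ is $C^1$, with
$$
\dot v_t=-\gamma g_{\sigma_t}(v_t,x)+\zeta_t,\qquad|\zeta_t|\le\gamma(L+1)|R_t|. \tag{5}
$$
We use (5) only pathwise, and collect the errors in
$$\rho_t=\gamma\varepsilon_{\sigma_t}+\gamma(L+1)|R_t|.$$

**Lemma 5.10.** *Assume Hypothesis 5.3. Almost surely, $U$ exists and $(U,x)\in\operatorname{supp}\mu$. The law of $U$ is absolutely continuous with respect to $p(\cdot\,|\,x)$, and within $M/(2\sigma_{\max})$ of it in total variation. Moreover, almost surely, for every $\delta>0$ there is $t_1\ge\max(t_0,0)$ such that, for all small $\Delta$,*
$$
|v^\Delta_{t_1}-U|\le\delta,\qquad\int_{t_1}^\infty\rho^\Delta_t\,dt\le\delta,\qquad\sup_{t\ge t_1}|R_t|\le\delta. \tag{6}
$$

*Proof.* Let $u^0$ be the sampler that uses $D^{\rm opt}$. If started from $p(\cdot\,|\,x)*\mathcal N(0,\sigma_{\max}^2I)$, it has law $p(\cdot\,|\,x)*\mathcal N(0,\sigma_t^2I)$ at time $t$ [2, 3]. Its correction is a conditional expectation of $\sigma_t\xi$, so its drift has expected norm at most $\gamma\sqrt d\,e^{-t}$. It therefore converges almost surely, with limit law $p(\cdot\,|\,x)$.

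The actual initial law is absolutely continuous with respect to this one. By Pinsker's inequality and convexity, their total variation distance is at most $M/(2\sigma_{\max})$. Both properties pass to the path laws. Weak continuity of $p$ and full support of $\bar\mu$ give $\operatorname{supp}p(\cdot\,|\,x)\times\{x\}\subset\operatorname{supp}\mu$. This proves the claims about $U$.

By Lemma 5.9, $\sup_\Delta\rho_t^\Delta$ is integrable. Choose $t_1$ so that the last two bounds in (6) hold and $|u^0_{t_1}+R_{t_1}-U|<\delta$. Since $D^{\rm opt}_\sigma$ is the constrained minimizer for $\mu$, Lemma 5.8 gives $D^\Delta_\sigma\to D^{\rm opt}_\sigma$. Grönwall's inequality and bounded convergence yield $u^\Delta_{t_1}\to u^0_{t_1}$, which gives the first bound. ∎

#### 5.3.2 Proof of Proposition 5.1

Let $Z_+=\{w\ge S(x)\}$ and $Z_-=\{w\le S(x)\}$.

**Lemma 5.11.** *Let $G:Z\to\mathbb R$ be $L$-Lipschitz, with $G(w,x)\ge S(x)$ on $Z_+$. Then $D_\sigma\le G+\varepsilon_\sigma$ on $Z_+$.*

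*Proof.* Define $\tilde D=\min(D_\sigma,G+\varepsilon_\sigma)$ on $Z_+$, and $\tilde D=D_\sigma$ on $Z_-$. The two definitions agree on $\Gamma$, where $D_\sigma\le S+\varepsilon_\sigma\le G+\varepsilon_\sigma$.

Both pieces are $L$-Lipschitz. The space $Z$ is geodesic, and every shortest path from $Z_+$ to $Z_-$ meets $\Gamma$. Hence $\tilde D$ is $L$-Lipschitz on $Z$.

Wherever $\tilde D\ne D_\sigma$, we have $S\le\tilde D<D_\sigma$. So $\tilde D$ has no larger loss, and uniqueness gives $\tilde D=D_\sigma$. ∎

*Proof of (a).* Put $z=(w,x)$ and consider the cone
$$G(z')=w-\ell h+L|z'-z|.$$
Let $z'=(w',x')\in Z_+$. If $|x'-x|<h$, the assumption on $b$ gives $S(x')\le w-\ell h\le G(z')$. If $|x'-x|\ge h$, we use the Cauchy–Schwarz inequality in the form
$$L|z'-z|\ge(w'-w)+\ell|x'-x|,$$
and obtain $G(z')\ge w'\ge S(x')$. Lemma 5.11 applies, and at $z$ it gives $D_\sigma(z)\le w-\ell h+\varepsilon_\sigma$.

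*Proof of (b).* There is $x'$ with $|x'-x|\le h$ and $S(x')=w+h/\ell$. The graph point $(S(x'),x')$ lies within $hL/\ell$ of $(w,x)$. Therefore
$$D_\sigma(w,x)\ge w+h/\ell-\varepsilon_\sigma-L^2h/\ell=w-\ell h-\varepsilon_\sigma .$$

*Proof of (c).* Apply Lemma 5.11 to $G=(1-\kappa(K))w+\kappa(K)S(x)$, which is $L$-Lipschitz by the definition of $\kappa$. ∎

#### 5.3.3 Proof of Proposition 5.2

Write $w_*=S(x)$.

(a) Fix $\delta>0$. Choose $h>0$ such that $\ell h\le\delta/2$ and $|S-w_*|<\delta/2$ on $\mathbb B(x,h)$. Proposition 5.1(a) and its mirror statement give
$$\operatorname{sign}(w-w_*)\,g_\sigma(w,x)\ge\ell h-\varepsilon_\sigma\qquad\text{if }|w-w_*|\ge\delta.$$
By (5), $\frac d{dt}|v_t-w_*|\le-\gamma\ell h+\rho_t$ whenever $|v_t-w_*|\ge\delta$. Since $\rho_t\to0$, we get $\limsup_t|v_t-w_*|\le\delta$. As $\delta$ is arbitrary and $R_t\to0$, the claim follows.

(b) Let $\kappa=\kappa(K)$. Proposition 5.1(c) and (5) give, for almost every $t$,
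$$\tfrac d{dt}|v_t-w_*|\le-\gamma\kappa|v_t-w_*|+\rho_t .$$
By Lemma 5.9, $\mathbb E\rho_t\le Ce^{-2t/(q+2)}$. Integrating and taking expectations gives $\mathbb E|v_T-w_*|\le Ce^{-\gamma\kappa T}$. The term $\mathbb E|R_T|$ obeys the same bound.

(c) Put $y_t=u_t-w_*$. Proposition 5.1(c) gives $y_t\,g_\sigma(u_t,x)\ge\kappa y_t^2-\varepsilon_\sigma|y_t|$. By Itô's formula and Young's inequality,
$$\tfrac d{dt}\mathbb Ey_t^2\le-\kappa\,\mathbb Ey_t^2+\varepsilon_\sigma^2/\kappa+2\sigma^2 .$$
Integration proves the bound. ∎

#### 5.3.4 Proof of Proposition 5.4

Fix a path as in Lemma 5.10, a number $\delta>0$, and the corresponding $t_1$. We omit the superscript $\Delta$ and write $w_*=S(x)$. By symmetry, it suffices to treat those $\Delta$ for which $U\ge w_*$. Take $\Delta$ so small that (6) holds, $T\ge t_1$, and
$$h_\Delta\le\delta\min(\ell,1/\ell).$$

Put $U'=\max(U-\delta,w_*)$. Some graph point lies within $h_\Delta\le\delta$ of $(U,x)$, so $b(U')\le h_\Delta$. For $t\ge t_1$, let
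$$\phi_t=\varphi_{\gamma\ell(t-t_1)}(U')\in[w_*,U'],\qquad \beta_t=b(\phi_t)\in[0,h_\Delta].$$
Then $\dot\phi_t=-\gamma\ell\beta_t$ almost everywhere. When $|v_t-\phi_t|>\delta$, one of three cases occurs.

- If $v_t>\phi_t+\delta$, then $b(v_t-\ell\beta_t)\ge\beta_t$ by monotonicity. Proposition 5.1(a) gives $g_{\sigma_t}(v_t,x)\ge\ell\beta_t-\varepsilon_{\sigma_t}$.
- If $w_*\le v_t<\phi_t-\delta$, then $b(v_t+\beta_t/\ell)\le\beta_t$. Proposition 5.1(b) gives $g_{\sigma_t}(v_t,x)\le\ell\beta_t+\varepsilon_{\sigma_t}$.
- If $v_t<w_*$, the mirror of Proposition 5.1(a) with $h=0$ gives $g_{\sigma_t}(v_t,x)\le\varepsilon_{\sigma_t}\le\ell\beta_t+\varepsilon_{\sigma_t}$.

In each case, (5) yields $\frac d{dt}|v_t-\phi_t|\le\rho_t$ almost everywhere. Since $|v_{t_1}-\phi_{t_1}|\le2\delta$, it follows from (6) that $|v_t-\phi_t|\le3\delta$ for *all* $t\ge t_1$.

Finally, the flow is $1$-Lipschitz and has speed at most $h_\Delta$ on $[w_*,U']$. Therefore
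$$
|u_T-\varphi_{\gamma\ell T}(U)|\le|R_T|+|v_T-\phi_T|+\gamma\ell t_1h_\Delta+|U-U'|\le5\delta+\gamma\ell t_1h_\Delta .
$$
Let $\Delta\to0$ and then $\delta\to0$. ∎

#### 5.3.5 Proof of Proposition 5.5

(a) Almost surely, $\mathbb B(U,4\delta)\subset\operatorname{supp}p(\cdot\,|\,x)$ for all small $\delta$. On this ball, $|g^\Delta_\sigma(\cdot,x)|\le\varepsilon^\Delta_\sigma+(L+1)h_\Delta$. For $t\in[t_1,T]$, as long as $v^\Delta$ stays in the ball, (5) and (6) give
$$|v^\Delta_t-U|\le2\delta+\gamma(L+1)h_\Delta T .$$
For small $\Delta$ the right side is below $3\delta$. So the path never leaves the ball, and $|u^\Delta_T-U|\le4\delta$.

(b) Let $D$ be $L$-Lipschitz. With the pairs $(w_j,x_j)$, $j\ne i$, frozen, its $i$-th component is $L$-Lipschitz in $(w_i,x_i)$. The pairs are independent under the training law, so the loss of this component is at least the scalar minimum. The product of the scalar minimizers attains all these minima and is $L$-Lipschitz for the Euclidean product metric. It therefore equals $D_\sigma$, and (2) decouples. ∎

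#### 5.3.6 Proof of Proposition 5.6

For matrices, $\|\cdot\|$ is the operator norm, while $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Let $B=I-Q$.

The function $s\mapsto\kappa(\sqrt s)$ is Lipschitz, and Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Hence $B$ is Lipschitz in $x$. The next lemma identifies $B$ as the best linear denoiser at a point.

**Lemma 5.12.** *The block matrix $(B,\,(I-B)A)$ has operator norm at most $L$. If $\|X\|\le L$ and $\|(X,\,(I-X)A)\|\le L+\delta$ with $\delta\ge0$, then $\langle B,X-B\rangle\ge-C(d,L)\,\delta$.*

*Proof.* Use an orthonormal eigenbasis of $AA^\top$, with eigenvalues $s_i^2$. The matrix $B^2+QAA^\top Q$ is diagonal, with entries $(1-\kappa(s_i))^2+\kappa(s_i)^2s_i^2\le L^2$. This proves the first claim.

Suppose that $\delta=0$. The $i$-th row of the block matrix has norm at most $L$, so
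$$X_{ii}^2+s_i^2(1-X_{ii})^2\le L^2.$$
By the definition of $\kappa$, either $B_{ii}=0$ or $X_{ii}\ge B_{ii}>0$. Hence $\langle B,X-B\rangle\ge0$.

For $\delta>0$, apply this to $(1-\vartheta)X+\vartheta I$ with $\vartheta=\delta/(L-1+\delta)$. Its block matrix has norm at most $(1-\vartheta)(L+\delta)+\vartheta=L$. ∎

*Proof of (a).* Put $r=\sqrt\sigma$ and
$$F(\xi,x)=\sigma^{-1}\big(D_\sigma(S(x)+\sigma\xi,x)-S(x)\big).$$
We must show that $\mathbb E|F-B\xi|^2\le Cr$. Since $\mathbb E|F|^2\le d$, we may assume that $r$ is small.

**Step 1: a competitor.** On the tube $\{|w-S(x)|\le r\}$, let $G(w,x)=S(x)+B(x)(w-S(x))$. For two points of the tube,
$$
G(z')-G(z)=B(x)(w'-w)+Q(x)\big(S(x')-S(x)\big)+\big(B(x')-B(x)\big)\big(w'-S(x')\big).
$$
If $|x-x'|\le2r/(L-1)$, Taylor's formula and Lemma 5.12 bound its norm by $(L+Cr)|z-z'|$. Otherwise, we use $|G-w|\le r$ to bound it by $|w-w'|+2r\le L|z-z'|$.

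Thus $(1-\vartheta)G+\vartheta w$ is $L$-Lipschitz on the tube for some $\vartheta=O(r)$. By Kirszbraun's theorem, a Lipschitz map between subsets of Euclidean spaces extends with the same constant, so we may extend it to $Z$. The extension equals $S$ on $\Gamma$, so its error at $(S(x)+\sigma\xi,x)$ is at most $L\sigma|\xi|$. The region $|\xi|>1/r$ outside the tube therefore contributes $O(\sigma^2r)$ to the loss. By minimality of $D_\sigma$,
$$
\mathbb E|F|^2\le\int|B|^2\,d\bar\mu+Cr. \tag{7}
$$

**Step 2: averaging the constraint.** Let $a(x)=\mathbb E_\xi F$ and $X(x)=\mathbb E_\xi[F\xi^\top]$. Gaussian integration by parts gives $X=\mathbb E_\xi\nabla_\xi F$. Almost everywhere,
$$\nabla_\xi F=\nabla_wD_\sigma,\qquad\sigma\nabla_xF=\nabla_xD_\sigma-(I-\nabla_wD_\sigma)A .$$
Averaging the bound $\|(\nabla_wD_\sigma,\nabla_xD_\sigma)\|\le L$ over $\xi$ gives
$$\big\|\big(X,\ (I-X)A+\sigma\nabla a\big)\big\|\le L\qquad\text{for almost every }x .$$

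Let $\chi_r$ be an even nonnegative mollifier of radius $r$, and put $X_r=\chi_r*X$. Let $\Omega_r$ be the set of points of $\Omega$ at distance more than $r$ from its boundary. On $\Omega_r$, convolution gives $\|X_r\|\le L$ and
$$\big\|\big(X_r,\ (I-X_r)A\big)\big\|\le L+Cr+\sigma|\nabla(\chi_r*a)| .$$
The density $\bar p$ of $\bar\mu$ is bounded below and $\mathbb E|F|^2\le d$, so $\|a\|_{L^1(\Omega)}\le C$. The last term therefore has integral at most $C\sigma/r=Cr$. Lemma 5.12 yields
$$\int_{\Omega_r}\langle B,X_r-B\rangle\,d\bar\mu\ge-Cr .$$

Now move the mollifier onto $1_{\Omega_r}\bar pB$. The field $\bar pB$ is Lipschitz and $\Omega\setminus\Omega_{2r}$ has volume $O(r)$. Hence $\chi_r*(1_{\Omega_r}\bar pB)$ is within $Cr$ of $\bar pB$ in $L^1(\Omega)$. As $X$ is bounded,
$$
\int\langle B,X-B\rangle\,d\bar\mu\ge-Cr. \tag{8}
$$

**Step 3: conclusion.** By (7) and (8),
$$\mathbb E|F-B\xi|^2=\mathbb E|F|^2-\int|B|^2\,d\bar\mu-2\int\langle B,X-B\rangle\,d\bar\mu\le Cr. \qquad ∎$$

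*Proof of (b).* For $t\ge0$, let $H_t(\xi,x)=F(\xi,x)-B(x)\xi$ at the noise level $\sigma_t$, and put
$$\eta_t(x)=\max_{|\xi|\le\sqrt t/2}|H_t(\xi,x)|.$$
The map $H_t$ is $(L+1)$-Lipschitz in $\xi$. So $|H_t|\ge\eta_t/2$ on a ball of radius $\min(\eta_t,1)/(2L+2)$ around a maximizer. On this ball the Gaussian density is at least $ce^{-t/4}$. By part (a),
$$\int\eta_t^2\min(\eta_t,1)^d\,d\bar\mu\le Ce^{t/4}\,\mathbb E|H_t|^2\le Ce^{-t/4}.$$
Splitting at $\eta_t=1$ and using Hölder's inequality gives $\int\eta_t\,d\bar\mu\le Ce^{-t/(4d+8)}$. Hence $\int_0^\infty\eta_t(x)\,dt<\infty$ for almost every $x$.

Fix such an $x$ with $\gamma\kappa(\|A(x)\|)>1$. Then $P=\gamma Q(x)-I$ is positive definite. The rescaled error $y_t=e^t(u_t-S(x))$ solves
$$dy_t=-Py_t\,dt+\gamma H_t(y_t,x)\,dt+\sqrt{2\lambda}\,dW_t .$$
For $t\ge t_1$, let
$$O_t=\sqrt{2\lambda}\int_{t_1}^te^{-P(t-s)}\,dW_s.$$
This is a stable Ornstein–Uhlenbeck process. The random variable $\sup_{t\ge t_1}|O_t|/(1+t-t_1)^{1/4}$ is almost surely finite, and its law does not depend on $t_1$. We can therefore choose $t_1>\max(64,t_0)$ such that $\gamma\int_{t_1}^\infty\eta_t\,dt\le1$ and the event
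$$E_1=\big\{|O_t|\le\sqrt t/4\ \text{ for all }t\ge t_1\big\}$$
has positive probability.

The event $E_2=\{|y_{t_1}|\le1\}$ is independent of $E_1$. It has positive probability, because $u_{t_0}$ has full support and, for each Brownian path, $u_{t_0}\mapsto u_{t_1}$ is a homeomorphism.

On $E_1\cap E_2$, up to the first time at which $|y_t|=\sqrt t/2$, variation of constants gives
$$|y_t|\le|y_{t_1}|+\gamma\int_{t_1}^t\eta_s\,ds+|O_t|\le2+\sqrt t/4<\sqrt t/2 .$$
That time is therefore infinite, and $|u_t-S(x)|\le e^{-t}\sqrt t/2\to0$. ∎

#### 5.3.7 Proof of Proposition 5.7

**The hypothesis.** Convergence of $\mu^\Delta$ to $\mu$ follows from periodic averaging and is proved in [1]. The exact denoiser is $m(x)+f_\sigma(w-m(x))$, where $f_\sigma$ is the denoiser of the uniform law on $[-1,1]$. The quantity $\sigma^2f_\sigma'$ is the variance of a Gaussian of variance $\sigma^2$ conditioned on an interval, so $0\le f'_\sigma\le1$. The squared gradient of the denoiser is thus at most $f_\sigma'^2+(1-f'_\sigma)^2L^2\le L^2$.

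For (4), fix $x$ and $0<r\le1$. At least $Nr/2$ points of $(x+\mathbb Z/N)\cap[0,1]$ lie within $r/2$ of $x$. Their open neighborhoods of radius $r/(2N)$ are disjoint and cover a subset of $[0,1]$ of measure at least $r^2/4$. On this subset, $|x'-x|\le r$ and $|S^\Delta(x')-S^\Delta(x)|\le(L+2)r$. This gives (4) with $q=2$, uniformly in $N$.

**The flow.** Let $I\ni x$ be a half-period on which $\Lambda(N\cdot)$ is affine. Almost surely $|U-m(x)|<1$, so $U\in S^\Delta(I)$ for large $N$. The slope of $S^\Delta$ has absolute value at most $4N+L$ everywhere. On $I$ it has constant sign and absolute value at least $4N-L$. For $w$ between $w_*=S^\Delta(x)$ and $U$, it follows that
$$\frac{|w-w_*|}{4N+L}\le|b^\Delta(w)|\le\frac{|w-w_*|}{4N-L}.$$
Hence $\varphi^\Delta_\tau(U)-w_*=\theta'(U-w_*)$, where
$$e^{-\tau/(4N-L)}\le\theta'\le e^{-\tau/(4N+L)}.$$
Both bounds differ from $e^{-\tau/(4N)}$ by $O(1/N)$, uniformly in $\tau\ge0$. At $\tau=\gamma\ell T$ this value is $\theta$, so Proposition 5.4 gives the almost sure statement.

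**The pooled law.** By Lemma 5.10, replacing $U$ by $m(x)+V$, with $V$ independent of $x$, changes the joint law by at most $M/(2\sigma_{\max})$ in total variation. For $x\sim\bar\mu$, the variable $V'=\Lambda(Nx)$ is uniform on $[-1,1]$ and independent of $V$. The last claim follows. ∎
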